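# Divergence rates of sample autocovariances under unit roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the sample autocovariance function (ACVF) of an $I(d)$ process can diverge when its $d$th differences have $p>2$ moments and strong mixing coefficients $O(\tau^{-\beta})$. The rate is $n^{(2d-1)\theta}$, where $\theta=1$ if $\beta\ge p/(p-2)$ and $\theta=(p-2)\beta/\{p(1+\beta)\}<1/2$ otherwise. Thus the divergence remains polynomial where the central limit theorem fails, but its exponent jumps. The rate is attained with white noise differences. It is also the minimax boundary for the variance of a stationary series that any test can tell from a unit-root process, so the sample ACVF is a rate-optimal test statistic. Below the jump we construct a random walk against which the ACVF test of Chang, Cheng and Yao, with a fixed truncation constant, and the KPSS test are both inconsistent. A change of threshold makes the former consistent for all $p>2$ and $\beta>0$. If $p=2$, or if no mixing rate is assumed, no test is consistent.

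## 1 Introduction

Tests for stationarity derive their power from the growth of some statistic under a unit root. That growth is usually obtained from a functional central limit theorem for the differenced series, as for the KPSS test (Kwiatkowski et al., 1992) and the classification rules of Stock (1994). Chang et al. (2022) proposed to use the sample ACVF itself. Their hypotheses are stated through second moments only, and their test attains power one by truncating its critical value once a ratio of sample autocovariances exceeds a multiple of $n^{3/5}$. This is justified by showing that the sample ACVF of an $I(d)$ process grows at least like $n^{2d-1}$ when the Wold innovations are independent. The Wold decomposition, however, provides only uncorrelated innovations.

Much is known about when the classical rate survives. Suppose the differences have $p$ moments, mixing coefficients $O(\tau^{-\beta})$ and a positive long-run variance. Then the invariance principle holds for $\beta>p/(p-2)$ (Herrndorf, 1984; Doukhan et al., 1994), which is the setting of Phillips (1987). Merlevède & Peligrad (2000) cover $\beta=p/(p-2)$ with a different normalization. On the negative side, Herrndorf (1983) constructed rapidly mixing white noise that violates the central limit theorem. Bradley (1985) showed that the above boundary is essentially sharp even when the variance of the partial sums grows linearly; see Bradley (2025) for a recent account. Leeb & Pötscher (2001) studied the divergence of the population variance of an integrated process. Müller (2008) proved that $I(0)$ and $I(1)$ cannot be consistently separated when they are defined by weak convergence.

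These results locate the point at which the usual argument breaks down, but they do not say what the sample ACVF does beyond it. In this paper we ask how fast it must diverge, and whether another statistic could do better. We find the exact exponent for every $p>2$, $\beta>0$ and $d\geq1$, and prove that no test improves on it. For $\beta\ge p/(p-2)$ the exponent is the one suggested by the invariance principles, and our contribution is a bound that is uniform over the class. For $\beta<p/(p-2)$ we know of no earlier rate.

Our examples borrow from Herrndorf (1983) and Bradley (1985) the idea of superposing rarely active components with bounded partial sums. We combine it with a dyadic decomposition of the spectrum, which is the Haar decomposition when $d=1$, and we separate the time scale of each component from the length of its active spells. This separation produces the exact exponent. All proofs are given in the supplementary material below.

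## 2 Main results

### 2.1 The divergence rate

As in Chang et al. (2022), a process is $I(0)$ if it is weakly stationary with absolutely summable autocovariances $\gamma(k)$. It is $I(d)$ if its $d$th difference is $I(0)$ and its $(d-1)$th difference is not. Fix $d\ge1$ and let
$$
\nabla^dY_t=\mu_d+X_t\qquad(t\ge1),\tag{1}
$$
where $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary with mean zero. The drift $\mu_d$ is any constant. The initial values $Y_{1-d},\dots,Y_0$ are arbitrary and may depend on $\{X_t\}$. By *white noise* we mean an uncorrelated sequence with mean zero and variance one. We use the following conditions.

**Condition 1.** $\|X_0\|_p\le c_1$ for some $p\in(2,\infty)$.

**Condition 2.** For some $\beta>0$ and all $\tau\geq1$, $\alpha(\tau)\le c_2\tau^{-\beta}$. Here $\alpha(\tau)$ is the supremum of $|{\rm pr}(E_1\cap E_2)-{\rm pr}(E_1){\rm pr}(E_2)|$ over $E_1\in\sigma(X_t:t\le0)$ and $E_2\in\sigma(X_t:t\ge\tau)$.

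**Condition 3.** $\sum_{k\in\mathbb Z}|E(X_0X_k)|\le c_3$, and $f(\lambda)=\sum_kE(X_0X_k)e^{{\rm i}k\lambda}\ge c_4$ for $|\lambda|\le c_4$.

For a single process, Condition 3 just says that $\{X_t\}$ is $I(0)$ with positive long-run variance. It implies $Y_t\sim I(d)$. Let $\mathcal H_1$ be the class of processes (1) satisfying Conditions 1–3. We take $0<c_4\le1\le c_3$, so that white noise satisfies Condition 3. We also take $c_1,c_2$ larger than a constant depending only on $(d,p,\beta)$; this is needed only to accommodate our examples. Put
$$
\beta_*=\frac p{p-2},\qquad
\theta=\begin{cases}1,&\beta\ge\beta_*,\\[4pt] \dfrac{(p-2)\beta}{p(1+\beta)},&\beta<\beta_*.\end{cases}\tag{2}
$$
In the second case $\theta<(p-2)/(2p-2)<1/2$.

Given $Y_1,\dots,Y_n$, let $\hat\gamma(k)=n^{-1}\sum_{t=1}^{n-k}(Y_{t+k}-\bar Y)(Y_t-\bar Y)$. Let $\hat\gamma_x(k)$ be the sample ACVF of $\nabla Y_2,\dots,\nabla Y_n$, and define
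$$
R=\{\hat\gamma(0)+\hat\gamma(1)\}/\{\hat\gamma_x(0)+\hat\gamma_x(1)\}.
$$
We say that $V_n=O_{\rm p}(a_n)$ uniformly if $\lim_{x\to\infty}\limsup_n\sup_{\mathcal H_1}{\rm pr}(|V_n|>xa_n)=0$. The lag $k\ge0$ is fixed throughout.

**Theorem 1.** *Uniformly over $\mathcal H_1$, it holds that*

*(i) $1/\hat\gamma(0)=O_{\rm p}\{n^{-(2d-1)\theta}\}$;*

*(ii) $\hat\gamma(k)/\hat\gamma(0)=1+O_{\rm p}(n^{-\theta/2})$;*

*(iii) $1/R=O_{\rm p}(n^{-\theta})$.*

For $\beta\ge\beta_*$ the rate in (i) is attained by independent $X_t$ (Chang et al., 2022, Proposition 1). The next theorem treats the other case.

**Theorem 2.** *Let $\beta<\beta_*$.*

*(i) For each process in $\mathcal H_1$, $n^{-(2d-1)\theta}\hat\gamma(k)\to\infty$ in probability.*

*(ii) For any $\omega_n\to\infty$ there is a process in $\mathcal H_1$, with $\nabla^dY_t$ white noise, such that $\hat\gamma(k)=o_{\rm p}\{\omega_nn^{(2d-1)\theta}\}$ along a subsequence.*

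*(iii) There is a process in $\mathcal H_1$, with $\nabla^dY_t$ white noise, such that $\hat\gamma(k)=O_{\rm p}\{(n^\theta\log^2n)^{2d-1}\}$ as $n\to\infty$.*

Thus $n^\theta$ takes the place of the sample size in the classical rate. The exponent can be understood as follows. Condition 1 allows the variance of a sum of $m$ consecutive differences to be carried by an event of probability $q\asymp m^{-\beta_*}$. Condition 2 allows such events to be gathered into spells of length $q^{-1/\beta}$. One then waits a time $q^{-1-1/\beta}$ for a spell, and equating this to $n$ gives $m\asymp n^\theta$. When $\beta>\beta_*$ a spell is too short to contain $m$ steps. The mechanism then disappears altogether, which explains the jump.

The processes in (ii) and (iii) are $I(d)$ in the second-order sense, yet they are strictly stationary with infinite variance. The next section shows that the exponent does not depend on admitting such processes.

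### 2.2 Optimality among all tests

Let $\mathcal H_0(v)$ be the class of all $I(0)$ processes with $\gamma(0)\le v$. For a test $\varphi_n=\varphi_n(Y_1,\dots,Y_n)\in[0,1]$, define
$$
\mathcal E(\varphi_n,v)=\sup_{\mathcal H_0(v)}E(\varphi_n)+\sup_{\mathcal H_1}E(1-\varphi_n).
$$
A test that ignores the data has $\mathcal E=1$.

**Theorem 3.** *Let $v_n>0$.*

*(i) If $v_n/n^{(2d-1)\theta}\to0$, the test that rejects when $|\hat\gamma(k)|^2>v_nn^{(2d-1)\theta}$ satisfies $\mathcal E(\varphi_n,v_n)\to0$.*

*(ii) If $v_n/n^{(2d-1)\theta}\to\infty$, then $\inf_{\varphi_n}\mathcal E(\varphi_n,v_n)\to1$. This remains true if $\mathcal H_1$ is restricted to processes whose $d$th differences are finitely dependent white noise.*

Every finitely dependent stationary white noise obeys Donsker's theorem. Hence the boundary in Theorem 3 is already forced by processes that have a unit root under any of the usual definitions.

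Theorem 1 also shows that the rule "reject if $\hat\gamma(0)>\log n$" separates every $I(0)$ process from $\mathcal H_1$, whatever $p>2$ and $\beta>0$ may be. Neither of these two inequalities can be dropped.

**Proposition 1.** *Suppose that $\limsup_nE(\varphi_n)\le\phi$ for every strictly stationary, finitely dependent process with finite variance. In each of the following cases there is a process, with $\nabla^dY_t$ strictly stationary white noise, for which $\liminf_nE(\varphi_n)\le\phi$:*

*(i) $\alpha(\tau)$ decays exponentially;*

*(ii) $\alpha(\tau)\to0$ and $\nabla^dY_t$ has finite moments of all orders.*

### 2.3 Determining the truncation event

Let $N=\lfloor n/2\rfloor$ and
$$
\hat\gamma_i(k)=N^{-1}\sum_{t=(i-1)N+1}^{iN-k}(Y_{t+k}-\bar Y)(Y_t-\bar Y)\qquad(i=1,2).
$$
Fix $K_0\ge0$ and a level $\phi\le1/2$. The test of Chang et al. (2022) rejects $I(0)$ if $T_n=\sum_{k=0}^{K_0}|\hat\gamma_2(k)|^2$ exceeds
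$$
\Big\{z_{1-\phi}\hat s_n+\sum_{k=0}^{K_0}|\hat\gamma_1(k)|^2\Big\}I(\mathcal T)+0.1(\log N)I(\mathcal T^c),\qquad\mathcal T=\{R<C_*u_N\}.\tag{3}
$$
Here $z_{1-\phi}$ is the normal quantile, $\hat s_n\ge0$ is an estimated standard error, and $u_N=N^{3/5}$. We let $C_*>0$ be fixed, or random with $C_*+1/C_*=O_{\rm p}(1)$. We do not examine whether the automatic choice of $C_*$ in that paper has this property.

Their construction requires ${\rm pr}(\mathcal T)\to1$ under the null and ${\rm pr}(\mathcal T)\to0$ under the alternative. By Proposition 1, no such event exists for the unrestricted $I(0)$ and $I(d)$ hypotheses. For $\mathcal H_1$ the answer depends on $u_N$. We compare with the KPSS statistic
$$
\hat\eta=\frac1{n^2\hat\sigma^2}\sum_{t=1}^n\Big\{\sum_{s=1}^t(Y_s-\bar Y)\Big\}^2,\qquad\hat\sigma^2=\sum_{|k|<h}(1-|k|/h)\hat\gamma(|k|),
$$
with the customary integer bandwidth $h\asymp n^{1/4}$. Large values of $\hat\eta$ lead to rejection.

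**Theorem 4.** *(i) If $u_N=o(N^\theta)$, the power of the test (3) tends to one at every process in $\mathcal H_1$. This covers $u_N=N^{3/5}$ when $\beta\ge\beta_*$, and $u_N=\log N$ for all $p>2$ and $\beta>0$.*

*(ii) Let $d=1$ and $\beta<\beta_*$. There is a process in $\mathcal H_1$, with white noise differences, for which both of the following hold. The power of (3) with $u_N=N^{3/5}$ is at most $1/2+o(1)$ for even $n$. Moreover $\hat\eta\to0$ in probability, so the power of the KPSS test tends to zero.*

Under any null model with $R=O_{\rm p}(1)$, every choice $u_N\to\infty$ gives ${\rm pr}(\mathcal T)\to1$. Replacing $N^{3/5}$ by $\log N$ therefore leaves the asymptotic level unchanged. With this change the ACVF test is consistent against alternatives that the KPSS test misses entirely.

## 3 Numerical illustration

Table 1 evaluates (2). With four moments, lowering $\beta$ from $2$ to $1.9$ reduces the guaranteed growth of the sample ACVF of a random walk from $n$ to about $n^{0.33}$. The exponent $\theta$ never lies in $[1/2,1)$. Hence all thresholds $u_N=N^a$ with $1/2\le a<1$ are consistent over $\mathcal H_1$ for the same pairs $(p,\beta)$ when $d=1$.

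Table 1. *The exponent $\theta$.*

| | $\beta=0.5$ | $\beta=1$ | $\beta=1.3$ | $\beta=1.9$ | $\beta=2$ | $\beta=3$ |
|---|---|---|---|---|---|---|
| $p=3$ | 0.111 | 0.167 | 0.188 | 0.218 | 0.222 | 1 |
| $p=4$ | 0.167 | 0.250 | 0.283 | 0.328 | 1 | 1 |
| $p=8$ | 0.250 | 0.375 | 0.424 | 1 | 1 | 1 |

Our results are asymptotic. A lower threshold will reject more often under persistent stationary models in small samples, and we have not studied that trade-off by simulation.

## Supplementary material

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $(d,p,\beta,c_1,\dots,c_4)$, and in §S3 only on $(d,p,\beta)$. Let $B$ be the backshift operator, $A_m(z)=1+z+\dots+z^{m-1}$ and $S_m=X_1+\dots+X_m$. Put $e_t=Y_t-\bar Y$ for $1\le t\le n$ and $e_t=0$ otherwise. In integrals, $z=e^{{\rm i}\lambda}$ and $\lambda\in[-\pi,\pi]$.

We use two published inequalities.

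* **Davydov (1968).** If $V,V'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, and $1/r+1/r'<1$, then $|{\rm cov}(V,V')|\le12\alpha^{1-1/r-1/r'}\|V\|_r\|V'\|_{r'}$.
* **Shao & Yu (1996, Theorem 4.1).** Let $V_i$ be centred, with $|V_i|\le b$ and mixing coefficients at most $c_2\tau^{-\beta}$. If $2<r<2\beta$, then $\|\sum_{i=1}^mV_i\|_r\le Kbm^{1/2}$, where $K$ depends only on $(r,\beta,c_2)$.

### S1 Auxiliary lemmas

**Lemma 1.** *Let Condition 2 hold, and let $U_t\ge0$ be a fixed function of $(X_{t-\ell},\dots,X_t)$, where $\ell\geq1$. Suppose $E(U_0\wedge M)\ge a>0$ for some $M\ge1$. If $\Lambda\ge1$ and $n\ge8\Lambda M\ell$, then*
$$
{\rm pr}\Big(\frac1n\sum_{t=\ell+1}^nU_t<\frac1{8\Lambda}\Big)\le6e^{-a\Lambda/2}+\frac{12c_2M}a\Big(\frac{8\Lambda M}n\Big)^\beta.
$$

*Proof.* Let $K=\lceil\Lambda M\rceil$ and $g=\lfloor(n-\ell)/K\rfloor$. Then $g\ge n/(4\Lambda M)\ge2\ell$, so $g-\ell\ge n/(8\Lambda M)$. For $s=1,\dots,g$, put $\Sigma_s=\sum_{i=0}^{K-1}U_{\ell+s+ig}$.

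Since $e^{-x}\le1-(x\wedge1)/2$, we have $E(e^{-U_0/M})\le1-a/(2M)$. The covariance of two $[0,1]$-valued variables is at most their mixing coefficient. Let $y_i$ be the expected product of the first $i$ factors of $e^{-\Sigma_s/M}$, with $y_0=1$. Then
$$
y_i\le\{1-a/(2M)\}y_{i-1}+\alpha(g-\ell).
$$
Iterating gives $y_K\le e^{-a\Lambda/2}+2M\alpha(g-\ell)/a$, and Markov's inequality gives ${\rm pr}(\Sigma_s<M)\le ey_K$.

By Markov's inequality again, with probability at least $1-2ey_K$ at least half of the $\Sigma_s$ are at least $M$. In that event $\sum_{t=\ell+1}^nU_t\ge gM/2\ge n/(8\Lambda)$. ∎

The hypothesis of Lemma 1 can be checked by truncation. For $U\ge0$ we have $E(U\wedge M)\ge E(U)-M^{1-p/2}E(U^{p/2})$. Therefore
$$
E(U)\ge2a,\quad M\ge a^{-2/(p-2)}\|U\|_{p/2}^{\beta_*}\quad\Longrightarrow\quad E(U\wedge M)\ge a.\tag{S1}
$$

For $m\ge1$, define
$$
w(z)=\sum_jw_jz^j=\{A_m(z)/m\}^{d-1}(1-z^m)A_m(z),
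$$
and put $W_t=w(B)X_t$, $U_t=W_t^2/m$ and $\ell=(d+1)m$. The degree of $w$ is at most $\ell$. By (1), $(1-B^m)^{d+1}e_t=m^{d-1}W_t$ for $\ell<t\le n$, whatever the drift and initial values. The operator $1-B^m$ has norm at most 2 on square-summable sequences, so
$$
\hat\gamma(0)\ge4^{-d-1}m^{2d-1}\cdot\frac1n\sum_{t=\ell+1}^nU_t.\tag{S2}
$$

The polynomial $(A_m/m)^{d-1}$ has nonnegative coefficients with sum one. Hence $|w_j|\le1$, $\sum_j|w_j|\le2m$, $\sum_j|w_j-w_{j-1}|\le4$ and $\|W_0\|_p\le2\|S_m\|_p\le2c_1m$.

For $\pi/(2m)\le|\lambda|\le\pi/m$,
$$
|w(z)|=m^{1-d}|1-z^m|^{d+1}/|1-z|^d\ge\pi^{-d}m.
$$
By Condition 3 this gives $E(W_0^2)\ge cm$ for $m\ge\pi/c_4$. The finitely many smaller $m$ are covered because $\int_{|\lambda|\le c_4}|w(z)|^2\,{\rm d}\lambda>0$. Write $r_m(k)=\sum_jw_jw_{j+k}$. Using $f\le c_3$, we obtain for all $m\geq1$
$$
cm\le E(W_0^2)\le c_3r_m(0)\le2c_3m,\qquad|r_m(0)-r_m(k)|\le4|k|.\tag{S3}
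$$
Thus (S1) yields a constant $a>0$, independent of $m$ and of the process, such that
$$
E(U_0\wedge M)\ge a\quad\text{whenever}\quad M\ge C(\|S_m\|_p^2/m)^{\beta_*}.\tag{S4}
$$
In particular one may take $M=Cm^{\beta_*}$.

When $\beta\ge\beta_*$ a bounded $M$ suffices. The proof is a truncation argument in the spirit of Merlevède & Peligrad (2000).

**Lemma 2.** *Let $\beta\ge\beta_*$. There are $a>0$ and $m_0$ such that $E(U_0\wedge1)\ge a$ for all $m\ge m_0$ and all processes in $\mathcal H_1$.*

*Proof.* We may take $\beta=\beta_*$. Let $\varepsilon\in(0,1)$, to be fixed later, and put $\kappa(b)=E\{X_0^2I(|X_0|>b)\}$. We have
$$
\int_1^\infty b^{p-3}\kappa(b)\,{\rm d}b\le c_1^p/(p-2).
$$
So there is $b\in[1,b_1]$ with $b^{p-2}\kappa(b)\le\varepsilon^{p+1}$, where $\log b_1=2c_1^p\varepsilon^{-p-1}/(p-2)$.

Let $X'_t$ be $X_tI(|X_t|\le b)$ minus its mean, and form $S'_h$ and $W'_0$ from $\{X'_t\}$. Put $\chi(k)=E(X_0X'_k)$. Davydov's inequality, with exponents $(p,p)$ and $(p,\infty)$, gives
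$$
|\chi(k)|\le C\min\{|k|^{-1},\,b|k|^{-1-1/(p-2)}\}\qquad(k\ne0).
$$
Let $H=\lceil(b/\varepsilon)^{p-2}\rceil$ and $h=\lceil H/\varepsilon\rceil\le4\varepsilon^{1-p}b^{p-2}$. Then
$$
\sum_{|k|>H}|\chi(k)|\le C\varepsilon,\qquad\sum_{|k|\le H}|k\chi(k)|\le CH.
$$
Now $E(S_hS'_h)=\sum_k(h-|k|)_+\chi(k)$ and $E(W_0W'_0)=\sum_kr_m(k)\chi(k)$. Compare each with $\sum_k\chi(k)$, using (S3) and $|r_m(k)|\le r_m(0)$. This gives
$$
\Big|\frac{E(W_0W'_0)}{r_m(0)}-\frac{E(S_hS'_h)}h\Big|\le C\varepsilon+\frac{CH}m.
$$
Condition 3, together with $|A_h(z)|\ge2h/\pi$ for $|\lambda|\le\pi/h$, gives $ch\le E(S_h^2)\le c_3h$. Also $\|S_h-S'_h\|_2\le h\kappa(b)^{1/2}$. Therefore
$$
h^{-1}E(S_hS'_h)\ge c-\{c_3h\kappa(b)\}^{1/2}\ge c-C\varepsilon.
$$
None of the constants $c,C$ so far depends on $\varepsilon$ or $b$. Fix $\varepsilon$ small. Then $b$ and $H$ are bounded over $\mathcal H_1$, and $E(W_0W'_0)\ge cm$ for all $m\ge m_0$.

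Let $r=1+\beta_*\in(2,2\beta_*)$. The Shao–Yu inequality gives $\|W'_0\|_r\le Cm^{1/2}$. By Hölder's inequality, for any $x>0$,
$$
cm\le E(W_0W'_0)\le Cxm+Cm\,{\rm pr}(|W_0|>xm^{1/2})^{1/2-1/r}.
$$
A small fixed $x$ gives ${\rm pr}(U_0>x^2)\ge c$, which proves the lemma. ∎

### S2 Proofs of Theorem 1 and Theorem 2(i)

*Proof of Theorem 1(i).* Suppose first that $\beta\ge\beta_*$. Take $M=1$ and $m=\lfloor n/\{8\Lambda(d+1)\}\rfloor$. By (S2) and Lemmas 1 and 2, $\hat\gamma(0)\ge4^{-d-1}m^{2d-1}/(8\Lambda)$ outside an event of probability $6e^{-a\Lambda/2}+o(1)$, uniformly. Since $\Lambda$ is arbitrary, the claim follows.

Suppose next that $\beta<\beta_*$. Then
$$
\theta\beta_*(1+\beta)=\beta,\qquad\theta(\beta_*+1)<1.\tag{S5}
$$
Take $m=\lceil\varepsilon n^\theta\rceil$ and $M=Cm^{\beta_*}$, as permitted by (S4). By (S5), $M\ell=o(n)$. For large $n$, Lemma 1 gives the same lower bound on $\hat\gamma(0)$ outside an event of probability at most
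$$
6e^{-a\Lambda/2}+C\Lambda^\beta\varepsilon^{\beta_*(1+\beta)}.
$$
Choose $\Lambda$ large and then $\varepsilon$ small. ∎

*Proof of Theorem 1(ii) and (iii).* Write $\|e\|^2=\sum_{t=1}^ne_t^2$, $\|X\|^2=\sum_{t=1}^nX_t^2$ and $\|\nabla e\|^2=\sum_{t=2}^n(e_t-e_{t-1})^2$. We first show that, for integers $L_0\le L\le n$ with $L_0$ depending only on $d$,
$$
\|\nabla e\|^2\le C(L^{-2}\|e\|^2+L^{2d-2}\|X\|^2).\tag{S6}
$$

Consider a window of $L$ consecutive indices, and use a subscript $I$ for norms restricted to it. On the window, $e=P+Q$, where $Q$ is the $d$-fold cumulative sum of $X$ from the left end and $P$ is a polynomial of degree at most $d$. Cumulative summation has norm at most $L$. Hence $\|Q\|_I\le L^d\|X\|_I$ and $\|\nabla Q\|_I\le L^{d-1}\|X\|_I$.

Rescaling the window to $[0,1]$ and using the equivalence of norms on polynomials of degree at most $d$ gives $\|\nabla P\|_I\le CL^{-1}\|P\|_I$ for $L\ge L_0$. This proves (S6) on the window. Now cover all adjacent pairs in $\{1,\dots,n\}$ by windows, using each index at most three times, and sum.

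Take $L=\lceil n^\theta/2\rceil$ and put $\Delta_n=\|\nabla e\|/\|e\|$. Since $E\|X\|^2\le c_1^2n$, part (i) and (S6) give $\Delta_n^2=O_{\rm p}(n^{-\theta})$ uniformly. Also $\max_te_t^2\le\|e\|^2/n+2\|e\|\|\nabla e\|$. Hence
$$
0\le1-\frac{\hat\gamma(k)}{\hat\gamma(0)}=\frac{\sum_{t\in\mathbb Z}(e_t-e_{t-k})^2}{2\|e\|^2}\le\frac{k^2(\|\nabla e\|^2+e_1^2+e_n^2)}{2\|e\|^2}\le\frac{k^2}2\Big(\Delta_n^2+\frac2n+4\Delta_n\Big).
$$
This proves (ii). Part (iii) follows from (ii) and
$$
0\le\hat\gamma_x(0)+\hat\gamma_x(1)\le2\|\nabla e\|^2/(n-1).\qquad∎
$$

*Proof of Theorem 2(i).* Strong mixing implies ergodicity, so $\|S_m\|_p=o(m)$ by the mean ergodic theorem in $L^p$. Thus (S4) holds with some $1\le M=o(m^{\beta_*})$.

Take $m=\lceil Kn^\theta\rceil$ with $K$ fixed. By (S5), $M\ell=o(n)$ and $M^{1+\beta}n^{-\beta}\to0$. Lemma 1 and (S2) give
$$
\limsup_n{\rm pr}\{\hat\gamma(0)<4^{-d-1}(Kn^\theta)^{2d-1}/(8\Lambda)\}\le6e^{-a\Lambda/2}.
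$$
Since $K$ and $\Lambda$ are arbitrary, the claim holds for $k=0$. Theorem 1(ii) extends it to every $k$. ∎

### S3 Construction of the extremal processes

**Lemma 3.** *For $j\ge0$, let $L_j\ge2^j$ and $\nu_j\in(0,1]$, with $\sum_j\nu_j<\infty$. There are strictly stationary processes $\{Y_t\}_{t\in\mathbb Z}$ and $\{Y_t^{(J)}\}_{t\in\mathbb Z}$, $J\ge1$, with the following properties.*

*(i) $X_t=\nabla^dY_t$ is white noise, and*
$$
\|X_0\|_p^2\le C\sum_j2^{-j}\nu_j^{-(p-2)/p},\qquad\alpha(\tau)\le C\sum_{j:(2d+1)L_j>\tau}\nu_j.
$$

*(ii) $Y^{(J)}$ is centred and finitely dependent, and its law depends only on $(L_j,\nu_j)_{j<J}$. For $0\le i<d$, ${\rm var}\{\nabla^iY_t^{(J)}\}\le C2^{(2d-2i-1)J}$.*

*(iii) ${\rm pr}\{Y_t\ne Y_t^{(J)}\text{ for some }|t|\le n\}\le\sum_{j\ge J}\nu_j(2n/L_j+2d+1)$.*

*Proof. Step 1: the filters.* Let $F_j(\lambda)=|2^{-j}A_{2^j}(z)|^2$. Then $F_0=1$, $F_{j+1}=F_j\cos^2(2^{j-1}\lambda)$ and $(2\pi)^{-1}\int F_j=2^{-j}$. With $A_0=0$,
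$$
\frac{1-F_j}{|1-z|^2}=\frac1{2\cdot4^j}\sum_{0\le s,t<2^j}|A_{|s-t|}(z)|^2\le4^j,\tag{S7}
$$
and the left side is a trigonometric polynomial.

The functions $G_j=(1-F_j)^d$ increase from $G_0=0$ to $1$ for $\lambda\ne0$. So $(G_{j+1}-G_j)/|1-z|^{2d}$ is a nonnegative even trigonometric polynomial of degree at most $d(2^{j+1}-2)$. By the Fejér–Riesz theorem it equals $|b_j(z)|^2$ for a real polynomial $b_j$ of at most that degree.

Put $a_j(z)=(1-z)^db_j(z)=\sum_sa_{j,s}z^s$. Then $\sum_j|a_j(z)|^2=1$ for $\lambda\ne0$. Since $1-G_j\le dF_j$,
$$
\deg a_j<d2^{j+1},\qquad\sum_sa_{j,s}^2\le d2^{-j}.\tag{S8}
$$

*Step 2: the layers.* Let $\Pi_j$ be a Poisson process on $\mathbb R$ with rate $\nu_j/L_j$, and let $\zeta_{j,t}$ be standard normal variables. All of these are independent. Define
$$
\xi_{j,t}=I\{\Pi_j\cap(t-L_j,t]\ne\emptyset\},\qquad q_j=E(\xi_{j,t})\in[\nu_j/2,\nu_j],\qquad\eta_{j,t}=q_j^{-1/2}\xi_{j,t}\zeta_{j,t}.
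$$
The sequences $\{\eta_{j,t}\}_t$ are independent white noises. Set
$$
Y_t=\sum_{j\ge0}b_j(B)\eta_{j,t},\qquad Y_t^{(J)}=\sum_{j<J}b_j(B)\eta_{j,t}.
$$

Let $D_j=(2d+1)L_j$. Both $b_j(B)\eta_{j,t}$ and $a_j(B)\eta_{j,t}$ depend only on the points of $\Pi_j$ and the variables $\zeta_{j,s}$ in $(t-D_j,t]$. Both vanish if $\Pi_j$ has no point there. By the Borel–Cantelli lemma, the series for $Y_t$ has finitely many nonzero terms almost surely. A union bound gives (iii).

By (S7), the spectral density of $\nabla^iY^{(J)}$, normalized as in Condition 3, satisfies
$$
G_J/|1-z|^{2(d-i)}\le\min(4^J,|1-z|^{-2})^{d-i}.
$$
Integration gives the variance bound in (ii).

*Step 3: the differences.* The series $X_t=\sum_ja_j(B)\eta_{j,t}$ also converges in $L^2$, and its spectral density is $\sum_j|a_j(z)|^2=1$. So $\{X_t\}$ is white noise.

Given the Poisson processes, $X_0$ is centred normal with variance $V=\sum_jq_j^{-1}\sum_sa_{j,s}^2\xi_{j,-s}$. By Minkowski's inequality and (S8),
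$$
\|X_0\|_p^2=C\|V\|_{p/2}\le C\sum_j2^{-j}q_j^{2/p-1}.
$$

Finally, construct $X_t^*$ in the same way as $X_t$, after deleting all Poisson points in $(-\infty,0]$. The process $X^*$ depends only on the points in $(0,\infty)$ and on $\zeta_{j,s}$ for $s\ge1$. It is therefore independent of $\{X_t\}_{t\le0}$.

Moreover $X_t^*=X_t$ for all $t\ge\tau$, unless some $\Pi_j$ has a point in $(\tau-D_j,0]$. That event has probability at most $(2d+1)\sum_{j:D_j>\tau}\nu_j$, and $\alpha(\tau)$ is at most twice this probability. ∎

We now choose the parameters for $\beta<\beta_*$. Put $\rho=\beta/\beta_*<1$, so that $\theta=\rho/(1+\beta)$. Given $\delta_j\ge0$ with $\delta_0=1$ and $\sum_j\delta_j\le2$, let
$$
L_j=2^j\max_{i\le j}\{\delta_i2^{i(1-\rho)}\}^{1/\rho},\qquad\nu_j=L_j^{-\beta}.\tag{S9}
$$
Since $L_{j+1}\ge2L_j$, Lemma 3(i) gives $\alpha(\tau)\le C\tau^{-\beta}$. It also gives
$$
\|X_0\|_p^2\le C\sum_j2^{-j}L_j^\rho\le C\sum_j\sum_{i\le j}\delta_i2^{-(j-i)(1-\rho)}\le C.
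$$
So $Y\in\mathcal H_1$. Since $L_J\ge(\delta_J2^J)^{1/\rho}$, Lemma 3(iii) gives
$$
{\rm pr}\{Y_t\ne Y_t^{(J)}\text{ for some }|t|\le n\}\le C\{n(\delta_J2^J)^{-1/\theta}+2^{-\beta J}\}.\tag{S10}
$$

### S4 Proofs of Theorem 2(ii) and (iii)

We have $|\hat\gamma(k)|\le\hat\gamma(0)$. By Lemma 3(ii), the sample variance of $Y^{(J)}$ has mean at most $C2^{(2d-1)J}$.

For (ii), choose increasing $n_i$, $i\ge1$, with $\omega_{n_i}\ge8^{(2d-1)i}$. Let $J_i$ be the least integer with $2^{J_i}\ge4^in_i^\theta$. Put $\delta_{J_i}=2^{-i}$, and $\delta_j=0$ for all other $j\ge1$. At $(n,J)=(n_i,J_i)$ the right side of (S10) tends to zero, while $2^{(2d-1)J_i}=o\{\omega_{n_i}n_i^{(2d-1)\theta}\}$. Markov's inequality completes the proof.

For (iii), put $\delta_j=(j+1)^{-2}$. Let $J$ be the least integer with $2^J\ge Kn^\theta\log^2n$. For large $n$ we have $\delta_J2^J\ge cKn^\theta$, with $c$ independent of $K$. The right side of (S10) is then at most $CK^{-1/\theta}+o(1)$. Apply Markov's inequality to the sample variance of $Y^{(J)}$, and take $K$ large. ∎

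### S5 Proof of Theorem 3

Under $\mathcal H_0(v_n)$ we have $E|\hat\gamma(k)|\le E\{\hat\gamma(0)\}\le v_n$. Part (i) follows from Markov's inequality and Theorem 1.

For (ii), it suffices to find, for each large $n$, a member of $\mathcal H_0(v_n)$ and a member of the restricted class $\mathcal H_1$ whose laws on $\{1,\dots,n\}$ have total variation distance tending to zero.

*Case $\beta<\beta_*$.* Let $J$ be the largest integer with $C2^{(2d-1)J}\le v_n$, where $C$ is the constant in Lemma 3(ii). Then $2^J/n^\theta\to\infty$. Use (S9) with $\delta_0=\delta_J=1$ and all other $\delta_j=0$. The null process is $Y^{(J)}\in\mathcal H_0(v_n)$.

For the alternative we merge the layers $j\ge J$. By the Fejér–Riesz theorem, $1-G_J=|\tilde a(z)|^2$ for a real polynomial $\tilde a$ that satisfies (S8) with $j=J$. Put
$$
X_t=\nabla^dY_t^{(J)}+\tilde a(B)\eta_{J,t}.
$$
This sequence is finitely dependent and has spectral density $G_J+(1-G_J)=1$. The moment and mixing bounds in Step 3 of Lemma 3 use the filters only through (S8), so they apply to it.

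Define $Y$ by (1), with $\mu_d=0$ and the initial values of $Y^{(J)}$. Then $Y\in\mathcal H_1$. Also $Y_t=Y_t^{(J)}$ for $1\le t\le n$, unless $\Pi_J$ has a point in $(-D_J,n]$. That event has probability at most $C(n2^{-J/\theta}+2^{-\beta J})\to0$.

*Case $\beta\ge\beta_*$.* For $h\ge2$, let $\varrho=1-1/h$. Let $Z$ be the stationary solution of $(1-\varrho B)^dZ_t=\zeta_t$, with independent standard normal $\zeta_t$. Since $|1-\varrho z|^2\ge c(h^{-2}+\lambda^2)$, we have ${\rm var}(Z_t)\le Ch^{2d-1}$. Choose $h$ so that this bound equals $v_n$. Then $Z\in\mathcal H_0(v_n)$ and $h/n\to\infty$.

Write $\nabla^dZ_t=\zeta_t+\Gamma_t$, where $\Gamma_t=\{(1-B)^d-(1-\varrho B)^d\}Z_t$ is a function of $Z_{t-d},\dots,Z_{t-1}$. The function $\psi=(1-z)/(1-\varrho z)$ satisfies $|\psi-1|=(1-\varrho)/|1-\varrho z|\le1$. Hence
$$
E(\Gamma_t^2)=\frac1{2\pi}\int|\psi^d-1|^2\le C\frac{(1-\varrho)^2}{1-\varrho^2}\le\frac Ch.
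$$
Let $Y$ have initial values distributed as $(Z_{1-d},\dots,Z_0)$, and let its $d$th differences be independent standard normal variables, independent of those values. By the chain rule, the Kullback–Leibler divergence of the law of $(Z_{1-d},\dots,Z_n)$ from that of $(Y_{1-d},\dots,Y_n)$ is $nE(\Gamma_1^2)/2\le Cn/h\to0$. Pinsker's inequality completes the proof. ∎

### S6 Proof of Proposition 1

We use a diagonal argument of the kind familiar from process discrimination (Ryabko, 2010). In Lemma 3 take $\nu_j=e^{-L_j}$ for (i), and $\nu_j=2^{-j}$ for (ii).

Start with $L_0=1$ and $n_0=1$. Once $L_0,\dots,L_{J-1}$ are chosen, the law of $Y^{(J)}$ is determined. So there is $n_J>n_{J-1}$ such that $E(\varphi_{n_J})\le\phi+1/J$ under $Y^{(J)}$. Set $L_J=\max(2L_{J-1},n_J)$.

By Lemma 3(iii), under the resulting process $Y$,
$$
E(\varphi_{n_J})\le\phi+1/J+(2d+3)\sum_{j\ge J}\nu_j\to\phi.
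$$
In case (i), Lemma 3(i) gives $\alpha(\tau)\le Ce^{-\tau/(2d+1)}$. In case (ii), it gives $\alpha(\tau)\to0$ and $\|X_0\|_p^2\le C\sum_j2^{-2j/p}<\infty$ for every $p>2$. ∎

### S7 Proof of Theorem 4

*Part (i).* Theorem 1(iii) gives ${\rm pr}(\mathcal T)\to0$. Also $T_n\ge\hat\gamma_2(0)^2$, and $\hat\gamma_2(0)$ is at least the sample variance of $Y_{N+1},\dots,Y_{2N}$ about their own mean. The shifted process belongs to $\mathcal H_1$. So Theorem 1(i) gives ${\rm pr}(T_n>0.1\log N)\to1$.

*Part (ii): the process.* Let $Z'$ and $Z''$ be independent copies of the process in Theorem 2(iii), constructed with $d=2$. Put
$$
Z_t=2^{-1/2}(Z'_t-Z''_{-t}),\qquad Y_t=\nabla Z_t=2^{-1/2}\{(\nabla Z')_t+(\nabla Z'')_{1-t}\}.
$$
Then $Y$ is strictly stationary and time-reversible. Its difference is
$$
X_t=2^{-1/2}\{(\nabla^2Z')_t-(\nabla^2Z'')_{2-t}\},
$$
which is white noise. Strong mixing coefficients are unchanged by time reversal and are subadditive over independent processes (Bradley, 2005, Theorem 5.1). Hence $Y\in\mathcal H_1$ with $d=1$.

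Note that $\sum_{s=1}^te_s=Z_t-Z_0-(t/n)(Z_n-Z_0)$. Apply the argument for Theorem 2(iii) to $Z'$ and $Z''$, using Lemma 3(ii) with $i=1$ and with $i=0$. It gives
$$
\hat\gamma(0)=O_{\rm p}(n^\theta\log^2n),\qquad n^{-2}\sum_{t=1}^n\Big(\sum_{s=1}^te_s\Big)^2=O_{\rm p}(n^{3\theta-1}\log^6n).\tag{S11}
$$

*The test (3).* By the ergodic theorem, $\hat\gamma_x(0)+\hat\gamma_x(1)\to1$. Since $\theta<1/2$, (S11) gives $R=o_{\rm p}(N^{1/2})$, and so ${\rm pr}(\mathcal T)\to1$.

On $\mathcal T$, rejection requires $\sum_k|\hat\gamma_2(k)|^2>\sum_k|\hat\gamma_1(k)|^2$. For even $n$, reversing the sample interchanges these two sums and preserves the law. So this event has probability at most $1/2$.

*The KPSS test.* If $\theta<1/4$, put $\iota=0$. Otherwise choose $\iota\in(\theta-1/4,1/4)$. In both cases
$$
\theta-1/4<\iota<\min(\theta,1/4),\qquad\iota\beta_*<3/4.
$$
For the last inequality when $\theta\ge1/4$, note that $1/(1+\beta)>\theta$, so that $\iota\beta_*<\theta\beta_*=\beta/(1+\beta)<3/4$.

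Let $m=\lfloor n^\iota\rfloor$, so that $3m\le h$ for large $n$. Let $W_t=m^{-1}A_m(B)^2(1-B^m)X_t$, which is the filter of §S1 with $d=2$. Put $\tilde U_t=(W_t-W_{t-h})^2/m$.

We have $\hat\sigma^2=(nh)^{-1}\sum_{t\in\mathbb Z}\{A_h(B)e_t\}^2$. Also $(1-B^m)^3A_h(B)e_t=m(W_t-W_{t-h})$ for $2h<t\le n$. Therefore
$$
\hat\sigma^2\ge\frac{m^3}{64h}\cdot\frac1n\sum_{t=2h+1}^n\tilde U_t.
$$
Since $X$ is white noise and $h\ge3m$, the variables $W_t$ and $W_{t-h}$ are uncorrelated. So $E(\tilde U_0)\ge c$ by (S3), while $\|\tilde U_0\|_{p/2}\le Cm$.

By (S1), Lemma 1 applies with $\ell=2h$ and $M=Cm^{\beta_*}$. Indeed $M\ell=o(n)$ because $\iota\beta_*<3/4$, and $M^{1+\beta}n^{-\beta}\to0$ because $\iota<\theta$. Hence $1/\hat\sigma^2=O_{\rm p}(h/m^3)$. Combining this with (S11),
$$
\hat\eta=O_{\rm p}\{n^{3(\theta-1/4-\iota)}\log^6n\}=o_{\rm p}(1).\qquad∎
$$
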